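# A short proof of the posterior limit theorem for Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Blasi, Lijoi and Prünster (2013) identified the limit of a Gibbs-type posterior when the data are independent draws from a discrete or a diffuse distribution $P_0$. If the predictive probability of a new value converges almost surely to a constant $\alpha$, the posterior concentrates at $\alpha P^*+(1-\alpha)P_0$, where $P^*$ is the prior guess. We give a short proof that requires no formula for posterior second moments. A sign argument shows that the posterior variance of the integral of a $[0,1]$-valued function is at most the absolute value of the next increment of its posterior mean, plus $O(1/n)$. Convergence of the mean therefore forces concentration. We also give a short proof of the accompanying consistency theorem for priors with a negative parameter, under the original tail conditions on the number of species, one of which is relaxed.

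*Key words and phrases:* Bayesian nonparametrics, Exchangeability, Gibbs-type priors, Posterior consistency, Predictive distribution.

## 1 Introduction

This paper gives a simpler proof of the main result of De Blasi, Lijoi and Prünster (2013), henceforth DLP, on the large sample behaviour of Gibbs-type priors. These priors arise from the random partitions of Gnedin and Pitman (2005), and include the Dirichlet and two-parameter Poisson–Dirichlet processes.

They are most easily described by their prediction rule. Let $\mathbb X$ be a complete separable metric space, and give the set $\mathbf P_{\mathbb X}$ of probability measures on $\mathbb X$ the weak topology. Fix a diffuse $P^*\in\mathbf P_{\mathbb X}$, a number $\sigma<1$, and non-negative weights satisfying $V_{1,1}=1$ and
$$V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1},\qquad 1\le k\le n .$$
Put $a_{n,k}=V_{n+1,k+1}/V_{n,k}\in[0,1]$, with $0/0=0$. Suppose that $X_1,\dots,X_n$ take $\kappa_n$ distinct values $X_j^*$, with frequencies $n_j$. Under a Gibbs-type prior on the sampling distribution $\tilde p$, the predictive law of the next observation is
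$$\hat p_n=a_{n,\kappa_n}P^*+(1-a_{n,\kappa_n})\tilde P_n,\qquad 
\tilde P_n=\frac{1}{n-\sigma\kappa_n}\sum_{j=1}^{\kappa_n}(n_j-\sigma)\,\delta_{X_j^*}. \tag{1}$$

Now let the data be independent with a common law $P_0$, either discrete or diffuse. Theorem 1 of DLP says that if $a_{n,\kappa_n}\to\alpha$ almost surely (a.s.), then the posterior concentrates at $\alpha P^*+(1-\alpha)P_0$. It is easy to see that the posterior mean (1) has this limit. The difficulty is to show that the posterior variance vanishes.

DLP do this by expanding the second moment in the weights $V_{n+i,\kappa_n+j}$, rearranging the result through a lemma of identities among the weights, and estimating two remainder terms. Theirs is the only proof in this generality known to us, and the survey of De Blasi et al. (2015) follows the same route. The strategy of controlling the mean and the variance is older; see Freedman and Diaconis (1983) and, for the two-parameter process, James (2008). Jang, Lee and Lee (2010) treat species sampling priors under conditions on their prediction rules, and Ghosal and van der Vaart (2017, Chapter 14) give a textbook account of such priors. For some subclasses the posterior can be described explicitly. James (2023) does so for $0<\sigma<1$. Linero (2026) finds the posterior limit for mixtures of Dirichlet processes with continuous data by conditioning on the total mass.

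We keep the mean–variance strategy but remove the variance calculation. Consider the change in the posterior mean caused by one more observation. Up to $O(1/n)$ it takes only two values, according to whether that observation is old or new, and its predictive average is zero. The data reveal one of the two values, and this one is small because the posterior mean converges. A centred variable with two values, one of them small, is small in $L^1$. Its $L^1$ norm, in turn, bounds the posterior variance. The argument is the same for every $\sigma$ and $\alpha$ and for both kinds of $P_0$.

The zero average is the familiar martingale property of predictive distributions (see Berti, Pratelli and Rigo, 2004). Fortini and Petrone (2024) discuss relations between predictive updates and posterior spread when the data follow the exchangeable model itself. We have not met the one-step inequality used here, which holds for an individual data sequence, in earlier work.

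Section 2 proves this inequality. Section 3 deduces Theorem 1 of DLP and then proves their Theorem 2, on consistency for $\sigma<0$. Sections 4 and 5 contain examples and comments, on which the proofs do not depend.

## 2 Gibbs-type priors and their posterior variance

Data generated by $P_0$ may fall in a null set of the Bayesian model, so a version of the posterior has to be fixed. As in DLP, we take the version for which (1) holds at every sample with $V_{n,\kappa_n}>0$. Explicitly, regard $X_1,\dots,X_n$ as fixed and continue them with draws $Y_1,Y_2,\dots$ generated successively by the rule (1). The $Y_i$ are exchangeable, a standard fact recalled in the Appendix, and the posterior $Q_n$ is their de Finetti measure:
$$Y_i\mid\tilde p\ \overset{\text{iid}}{\sim}\ \tilde p,\qquad \tilde p\sim Q_n. \tag{2}$$
We write $\mathrm E_n$, $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ for moments under (2), and $p(f)=\int f\,\mathrm dp$. The hypothetical draw $Y_1$ should be distinguished from the actual next datum $X_{n+1}$, which determines $\hat p_{n+1}$.

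**Proposition 1.** *Let $X_1,\dots,X_{n+1}$ be any points of $\mathbb X$ with $V_{n,\kappa_n}>0$, and let $c=\max\{1-\sigma,(1-\sigma)^{-1}\}$. For every measurable $f:\mathbb X\to[0,1]$,*
$$\mathrm{Var}_n[\tilde p(f)]\le|\hat p_{n+1}(f)-\hat p_n(f)|+\frac cn. \tag{3}$$

*Proof.* Let $\hat p_n^{\,y}$ be the predictive law (1) for the sample $(X_1,\dots,X_n,y)$, and set
$$h(y)=\hat p_n^{\,y}(f)-\hat p_n(f).$$
Both $Y_1$ and $Y_2$ have law $\hat p_n$, so $h(Y_1)=\mathrm E_n[f(Y_2)\mid Y_1]-\mathrm E_n[f(Y_2)]$. In particular $h(Y_1)$ is centred. Write $h^\pm=\max\{\pm h,0\}$. By (2) and $0\le f\le1$,
$$\mathrm{Var}_n[\tilde p(f)]=\mathrm{Cov}_n[f(Y_1),f(Y_2)]=\mathrm E_n[f(Y_1)h(Y_1)]\le \mathrm E_n[h^+(Y_1)]=\mathrm E_n[h^-(Y_1)]. \tag{4}$$

Call $y$ *old* if it belongs to $\{X_1,\dots,X_n\}$, and *new* otherwise. With $s=n-\sigma\kappa_n$, the rule (1) gives
$$\hat p_n^{\,y}(f)=aP^*(f)+(1-a)\,\frac{s\tilde P_n(f)+tf(y)}{s+t},\qquad
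(a,t)=\begin{cases}(a_{n+1,\kappa_n},\,1)&y\text{ old},\\ (a_{n+1,\kappa_n+1},\,1-\sigma)&y\text{ new}.\end{cases}$$
Within either class only $f(y)$ varies. Since $s\ge n\min\{1,1-\sigma\}$, two values of $h$ on the same class differ by at most $t/s\le c/n$.

Let $\delta=|h(X_{n+1})|+c/n$, which is the right side of (3). On the class containing $X_{n+1}$ we have $|h|\le\delta$. On the other class $h$ varies by at most $\delta$, so it cannot take both a value above $\delta$ and a value below $-\delta$. Hence either $h^+\le\delta$ everywhere or $h^-\le\delta$ everywhere. In both cases (4) gives (3). □

## 3 Posterior limits and consistency of Gibbs-type priors

From now on $X_1,X_2,\dots$ are independent with law $P_0$, and "a.s." refers to $P_0^\infty$. The hypothesis of DLP is that, for some constant $\alpha\in[0,1]$,
$$a_{n,\kappa_n}=\frac{V_{n+1,\kappa_n+1}}{V_{n,\kappa_n}}\longrightarrow\alpha\qquad\text{a.s.} \tag{H}$$
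It is understood here that the denominators are positive, so that $Q_n$ is defined.

**Theorem 1** (DLP, Theorem 1). *Let $P_0$ be discrete or diffuse, and consider a Gibbs-type prior satisfying* (H). *Then a.s. $Q_n(U)\to1$ for every weak neighbourhood $U$ of $P'=\alpha P^*+(1-\alpha)P_0$.*

In particular, $\alpha=0$ gives *consistency*, that is, concentration at $P_0$. The original statement also assumes that $P^*$ has full support, which will not be needed.

Besides the strong law of large numbers, we use one standard fact (Parthasarathy, 1967, Chapter II, Section 6). There are continuous functions $f_j:\mathbb X\to[0,1]$ such that $d(p,q)=\sum_{j\ge1}2^{-j}|p(f_j)-q(f_j)|$ metrizes the weak topology.

*Proof of Theorem 1.* For measurable $f:\mathbb X\to[0,1]$,
$$\tilde P_n(f)=\frac{\sum_{i=1}^n f(X_i)-\sigma\sum_{j=1}^{\kappa_n}f(X_j^*)}{n-\sigma\kappa_n}. \tag{5}$$
If $P_0$ is diffuse, there are a.s. no ties and (5) is the sample mean of $f$. If $P_0$ is discrete, then for every finite set $F$,
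$$\kappa_n\le|F|+\#\{i\le n:X_i\notin F\}.$$
Thus $\limsup\kappa_n/n\le P_0(F^c)$ a.s., and letting $P_0(F)\to1$ gives $\kappa_n/n\to0$ a.s. In both cases the strong law yields $\tilde P_n(f)\to P_0(f)$ a.s.

By (1) and (H), it follows that a.s. $\hat p_n(f_j)\to P'(f_j)$ for all $j$. The increments of a convergent sequence tend to zero, so on this event Proposition 1 gives $\mathrm{Var}_n[\tilde p(f_j)]\to0$ for all $j$. By dominated convergence,
$$\mathrm E_n[d(\tilde p,P')]\le\sum_{j\ge1}2^{-j}\Big(\mathrm{Var}_n[\tilde p(f_j)]^{1/2}+|\hat p_n(f_j)-P'(f_j)|\Big)\longrightarrow0 .$$
Markov's inequality completes the proof. □

**Remark 1.** The argument in DLP uses the limit $(1-a_{n+1,\kappa_n+1})/(1-a_{n,\kappa_n})\to1$. This is immediate from (H) when $P_0$ is diffuse and $\alpha<1$, but not otherwise. The data visit the pair $(n+1,\kappa_n+1)$ only when $X_{n+1}$ is new, and the limit is indeterminate when $\alpha=1$. Neither issue arises above, because (3) involves only predictive laws along the observed sequence.

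**Remark 2.** The last paragraph of the proof applies to any data sequence with positive $V_{n,\kappa_n}$: if $\hat p_n$ converges weakly, then $Q_n$ concentrates at its limit. For example, let $P_0=(1-\lambda)P_d+\lambda P_c$, with $P_d$ discrete and $P_c$ diffuse. Treating the two parts of the sample separately gives $n^{-1}\sum_jf(X_j^*)\to\lambda P_c(f)$ a.s. By (5), under (H) the posterior a.s. concentrates at
$$\alpha P^*+(1-\alpha)\frac{P_0-\sigma\lambda P_c}{1-\sigma\lambda}.$$
Compare Jang, Lee and Lee (2010).

The second theorem of DLP gives conditions for consistency when $\sigma<0$. Put $b=-\sigma$. The priors in question draw a number of species $x$ from a mixing distribution $\pi$ on $\{1,2,\dots\}$ and give them symmetric Dirichlet proportions with parameter $b$. Their weights are (Gnedin and Pitman, 2005)
$$V_{n,k}=\sum_{x\ge k}\pi(x)\,\frac{\prod_{i=1}^{k-1}b(x-i)}{\prod_{i=1}^{n-1}(bx+i)}. \tag{6}$$
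As in DLP, we assume that $\pi(x)>0$ for all $x$. Write $r(x)=\pi(x+1)/\pi(x)$.

**Theorem 2.** *For a Gibbs-type prior with $\sigma<0$ and everywhere positive mixing distribution $\pi$, the posterior is consistent*

(i) *at every discrete $P_0$, if $r(x)\le1$ for all sufficiently large $x$;*

(ii) *at every diffuse $P_0$, if $r(x)\to0$ as $x\to\infty$.*

The hypothesis in (i) is condition (T1) of DLP. The hypothesis in (ii) is implied by their condition (T2), that $r(x)\le M/x$ for some $M$ and all large $x$. The ratio identity (8) below is also their starting point, and our proof of (ii) is essentially theirs. The simplification is in (i), where one first-moment inequality replaces a splitting of the series and the asymptotic expansions that follow it.

*Proof of Theorem 2.* By Theorem 1 it suffices to show that $a_{n,\kappa_n}\to0$ a.s. Fix $k\le n$. For $x\ge k$, let $w(x)$ be the summand in (6) divided by $V_{n,k}$, and let $K$ be a random variable with mass function $w$. Directly from (6),
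$$a_{n,k}=\mathrm E\Big[\frac{b(K-k)}{bK+n}\Big], \tag{7}$$
and, for $x\ge k$,
$$(x+1-k)\,w(x+1)=x\,r(x)\rho(x)\,w(x),\qquad \rho(x)=\prod_{i=1}^{n-1}\Big(1+\frac b{bx+i}\Big)^{-1}\le1. \tag{8}$$

(i) Suppose that $r(x)\le1$ for all $x\ge x_0$, where $x_0$ is an integer. Let $k<n$ and $\ell=\max\{k,x_0\}$. Since $xw(x)=O(x^{k+1-n}\pi(x))$ as $x\to\infty$, we have $\mathrm E[K]<\infty$. Take expectations in $K\le\ell+(K-k)\mathbf 1\{K>\ell\}$ and apply (8):
$$\mathrm E[K]\le\ell+\sum_{x\ge\ell}(x+1-k)\,w(x+1)\le\ell+\mathrm E[K\rho(K)].$$
Next, $1/\rho(x)\ge1+u$ with $u=b(n-1)/(bx+n)\le b$, so $1-\rho(x)\ge u/(1+u)\ge u/(1+b)$. Combining these bounds with (7),
$$a_{n,k}\le\mathrm E\Big[\frac{bK}{bK+n}\Big]\le\frac{1+b}{n-1}\,\mathrm E[K(1-\rho(K))]\le\frac{(1+b)\max\{k,x_0\}}{n-1}. \tag{9}$$
For discrete $P_0$ we showed that $\kappa_n/n\to0$ a.s. Hence $a_{n,\kappa_n}\to0$ a.s.

(ii) For diffuse $P_0$ we have $\kappa_n=n$ a.s. By (7) and (8) with $k=n$,
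$$a_{n,n}=\sum_{x\ge n}\frac{bx}{bx+b+n}\,r(x)\rho(x)\,w(x)\le\sup_{x\ge n}r(x)\longrightarrow0. \qquad\square$$

## 4 Illustrations

**4.1. The two-parameter Poisson–Dirichlet process.** For $0\le\sigma<1$ and $\theta>-\sigma$, one has $a_{n,k}=(\theta+\sigma k)/(\theta+n)$. Thus $\alpha=0$ for discrete $P_0$ and $\alpha=\sigma$ for diffuse $P_0$, and Theorem 1 returns the limits found by James (2008). The increments of $\hat p_n(f)$ are $O(1/n)$, so (3) gives a posterior variance of order at most $1/n$.

**4.2. Priors with finitely many species.** DLP examine three mixing distributions with $\sigma=-1$. These are the one of Gnedin (2010), with $r(x)=(x-\gamma)/(x+1)$ and $0<\gamma<1$; the positive Poisson, with $r(x)=\lambda/(x+1)$; and the geometric, with $r(x)=\eta<1$. For all three and any discrete $P_0$, (9) gives the rate $a_{n,\kappa_n}=O(\kappa_n/n)$ a.s. Theorem 2(ii) covers the Poisson case. It also covers $\pi(x)\propto(x!)^{-1/2}$, for which $r(x)=(x+1)^{-1/2}$ and (T2) fails.

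**4.3. A mixture of two Dirichlet processes.** The increment in (3) cannot be omitted. Take $\sigma=0$, fix a sample of size $n>4$, and let $f$ be the indicator of the new points. Mix two Dirichlet processes with mean $P^*$ and total masses $\theta_1$ and $\theta_2$, choosing the prior weights so that each has posterior probability $1/2$. The posterior law of $\tilde p(f)$ is then an equal mixture of $\mathrm{Beta}(\theta_1,n)$ and $\mathrm{Beta}(\theta_2,n)$. As $\theta_1\to0$ and $\theta_2\to\infty$, its variance tends to $1/4$, which exceeds $c/n=1/n$.

## 5 Concluding remarks

Apart from exchangeability, Proposition 1 uses two features of the prediction rule. A single observation moves $\tilde P_n$ by $O(1/n)$, and it affects the weight of $P^*$ only through being old or new. The second feature reflects the characteristic property of Gibbs-type priors, that the probability of a new value depends on the sample only through $n$ and $\kappa_n$. Together they make posterior concentration a consequence of convergence of the posterior mean, with no further information about the weights.

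## Appendix

**Exchangeability of the continued sample.** We verify the standard fact behind (2). Fix a sample with $k$ distinct values, frequencies $n_1,\dots,n_k$ and $V_{n,k}>0$. By the recursion for the weights, (1) selects $X_j^*$ with probability $(n_j-\sigma)V_{n+1,k}/V_{n,k}$. With probability $V_{n+1,k+1}/V_{n,k}$ it draws from $P^*$, and such a draw is a.s. new.

Consider a partition of $\{1,\dots,n+m\}$ that extends the one induced by the sample and has block sizes $n'_1,\dots,n'_{k'}$. Multiplying the successive probabilities shows that $Y_1,\dots,Y_m$ produce it with probability
$$\frac{V_{n+m,k'}\prod_{j=1}^{k'}(1-\sigma)_{n'_j-1}}{V_{n,k}\prod_{j=1}^{k}(1-\sigma)_{n_j-1}},$$
where $(z)_i=z(z+1)\cdots(z+i-1)$. Given the partition, the new blocks carry independent values from $P^*$. This description is invariant under permutations of $n+1,\dots,n+m$. Hence $(Y_i)$ is exchangeable, and de Finetti's theorem gives (2).
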